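# Uniqueness of Projection Estimators of Multivariate Scatter in Large Elliptical Samples

Claude

*Autonomous unpublished manuscript*

The projection estimator of scatter transforms the data so that a robust scale of their projections varies as little as possible with the direction. Maronna, Stahel, and Yohai conjectured that in dimension $p>2$ it is non-unique with probability one. We ask whether uniqueness depends on the scale, and find that it is decided by smoothness. We consider M-scales with a piecewise smooth loss $\rho$ of at most linear growth, a fixed $p\ge3$, and elliptical samples with known center and a continuous positive density obeying a polynomial tail bound. Then the estimator is unique with probability tending to one if and only if $\rho$ is *not* continuously differentiable. The uniqueness statement also holds for the usual median absolute deviation, with unknown center. If $\rho$ is continuously differentiable, the dimension of the solution set has a limit distribution whose possible values are exactly $0,1,3,6,\dots,(p-1)(p-2)/2$. In both cases we obtain the asymptotic distribution of the estimator.

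*AMS subject classification:* 62H12, 62F35, 41A52.

*Key words and phrases:* projection estimator, M-scale, Chebyshev approximation, Gaussian process, distance ellipsoid.

## 1. INTRODUCTION

Robust substitutes for the covariance matrix are usually defined by an optimization problem. In order to speak of the distribution of such an estimator, or of an algorithm which approximates it, one needs to know whether the problem has one solution or many.

Maronna, Stahel, and Yohai [9] introduced the projection estimator $V=(A^TA)^{-1}$. Here $A$ minimizes the ratio between the largest and the smallest scale of the projections of $AX$. They showed that its breakdown point does not deteriorate with the dimension $p$. They also found a distribution with several solutions, and conjectured that for samples the solution is almost surely unique if $p=2$, and almost surely a compact connected set with more than one point if $p>2$. Limit distributions have since been found for related estimators, such as the projection median (Zuo [15]) and depth weighted scatter matrices (Zuo and Cui [16]). We know of no treatment of the conjecture.

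The closest results come from geometry. If the scale of $u^TX$ is a norm in $u$, then $V$ describes an ellipsoid which attains the Banach–Mazur distance from this norm to the Euclidean one. These ellipsoids are characterized by a condition going back to Ader [1]. They are unique in the plane (Behrend [5]) but not in general (Praetorius [12]). By a theorem of Maurey, proved in Grundbacher and Kobos [8], they can fail to be unique only if the distance is already attained on a proper subspace. These results do not say how often this happens. Nor do results on uniqueness of best approximations outside a set of first category (Garkavi [7]), since such a set may have probability one.

The conjecture does not mention the scale, and we ask whether its choice matters. For the M-scales and elliptical distributions specified in Section 3, and for fixed $p\ge3$, the answer is as follows.

- If the loss has a jump or a corner, as for the median absolute deviation (MAD) and Huber's scale, the estimator is exactly unique with probability tending to one.
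- If the loss is continuously differentiable, as for the bisquare scale, the probability of uniqueness tends to a limit strictly between 0 and 1. When there are several solutions, they differ by amounts of order $n^{-1/2}$, the order of the sampling error.

The idea is to count the directions which determine the optimum. When the sample scale is a rough function of the direction, its extrema can occur only in a thin random set. This set is too thin to contain a degenerate configuration, and so the optimum involves enough directions to fix $V$. When the function is smooth, the extrema move continuously with $V$, and they can settle in a proper subspace.

Section 2 restates the estimator as a Chebyshev approximation. Section 3 contains the main results. Section 4 describes the Gaussian limit problem from which they follow. The proofs are collected in the Appendix.

## 2. DEFINITIONS AND GENERAL RESULTS

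Let $p\ge2$, $d=p-1$, and $N=p(p+1)/2$. Let $\mathbb S$ be the unit sphere of $\mathbb R^p$. A *direction* is a pair $\pm u$ in $\mathbb S$, and the functions to be approximated on $\mathbb S$ are even. For a symmetric matrix $Q$ write $Q(u)=u^TQu$. For a subspace $E$ of dimension $k$, let $\mathscr S_E$ be the space of symmetric matrices $D$ with $Dv=0$ for all $v\in E$. Its dimension is $(p-k)(p-k+1)/2$.

Let $s$ be a scale functional, and assume that $S(u)=s(u^TX)^2$ is bounded away from $0$ and $\infty$ on $\mathbb S$. The definition in [9] can be written as follows.

**DEFINITION 2.1.** The *projection estimator* $V(X)$ is the set of positive definite $V$ which minimize $\sup_{\mathbb S}S/V$ subject to $\inf_{\mathbb S}S/V=1$.

For bounded even functions $f$ and $w$ with $\inf w>0$, put

$$t(f,w)=\min_Q\ \sup_{u\in\mathbb S}\frac{|f(u)-Q(u)|}{w(u)},$$

where $Q$ ranges over the symmetric matrices. Let $\mathscr B(f,w)$ be the set of minimizers. We omit $w$ when $w=1$.

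**LEMMA 2.1.** *If $S=1+\varepsilon f$ with $\varepsilon>0$, then*

$$V(X)=\left\{\frac{I+\varepsilon Q}{1+\varepsilon\,t(f,S)}:Q\in\mathscr B(f,S)\right\}.\tag{1}$$

*In particular, $V(X)$ is nonempty, compact, and convex.*

A *relation* is a measure $\mu=\sum_{i=1}^mc_i\delta_{u_i}$, with distinct directions $u_i$ (its *atoms*) and nonzero $c_i$, such that $\sum c_iu_iu_i^T=0$. Its *rank* is the dimension of the span of its atoms. The positive atoms and the negative atoms each span this same subspace. Since $\mu(Q)=0$ for all $Q$,

$$\mu(f):=\sum c_if(u_i)\le t(f,w)\sum|c_i|\,w(u_i).\tag{2}$$

**DEFINITION 2.2.** A *certificate* for $(f,w)$ is a relation with $\sum|c_i|w(u_i)=1$ and $\mu(f)=t(f,w)$.

**LEMMA 2.2.** *Let $f$ and $w$ be continuous, with $t=t(f,w)>0$.*

(a) *There is a certificate with at most $N+1$ atoms. Every certificate has rank at least 2 and satisfies*

$$f(u_i)-Q(u_i)=t\,w(u_i)\operatorname{sign}c_i\qquad\text{for all }Q\in\mathscr B(f,w).\tag{3}$$

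(b) *If $p=2$, then $\mathscr B(f,w)$ is a single point.*

(c) *If $f$ and $w$ are $C^1$ and the atoms of a certificate span $E$, then any two elements of $\mathscr B(f,w)$ differ by an element of $\mathscr S_E$.*

This lemma is standard Chebyshev theory, and parallels the results of Ader, Behrend, and Maurey. Together with Lemma 2.1 it confirms two parts of the conjecture: the solution set is compact and connected, and it is a single point if $p=2$ and $S$ is continuous. It remains to study non-uniqueness for $p>2$.

## 3. UNIQUENESS AND ASYMPTOTIC DISTRIBUTION

We use the M-scale

$$s(R)=\inf\{s>0:\mathrm E\,\rho(R/s)\le\alpha\}$$

and make the following assumptions throughout.

**(A1)** The function $\rho$ is even, nondecreasing on $[0,\infty)$, and continuous at 0, with $0=\rho(0)<\alpha<\sup\rho$. Finitely many points cut the line into open intervals, on each of which $\rho$ is $C^3$ with $\rho',\rho'',\rho'''$ bounded.

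**(A2)** The observations $x_1,\dots,x_n$ are independent copies of an elliptical vector $X$ centered at 0. Its density is continuous, positive, and at most $C(1+\|x\|)^{-p-7}$.

Assumption (A2) covers the normal distribution and the $t$ distributions with at least 7 degrees of freedom.

**DEFINITION 3.1.** The loss $\rho$ is *smooth* if it is continuously differentiable on $\mathbb R$, and *rough* otherwise.

The losses $1\{|y|>1\}$ (MAD and other quantiles), $|y|$ (mean deviation), and $\min(y^2,1)$ (Huber) are rough. The bisquare loss $1-(1-y^2)_+^3$ and the loss $y^2/(1+y^2)$ are smooth.

By affine equivariance we may and do assume that $X$ is spherical with $s(u^TX)=1$ on $\mathbb S$, so that $V(X)=\{I\}$. Let $s_n(u)$ be the scale of the projected sample and $V_n$ the resulting set of solutions. It is well defined with probability tending to one, by Lemma 4.1 below. Limits are taken as $n\to\infty$ with $p$ fixed, and convergence in distribution is understood as in [14].

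Let $r(\tau)=\mathrm E\rho(\tau u^TX)$, which does not depend on $u\in\mathbb S$. Let $G$ be the centered Gaussian process on $\mathbb S$ with

$$\operatorname{cov}(G(u),G(v))=4\,r'(1)^{-2}\operatorname{cov}\big(\rho(u^TX),\rho(v^TX)\big),$$

and define the random compact convex set

$$\mathscr L=\{Q-t(G)I:Q\in\mathscr B(G)\}.$$

**THEOREM 3.1.** *Assume* (A1) *and* (A2), *and let $\rho$ be rough. Then*

$$P(V_n\text{ is a single matrix})\to1.$$

*The set $\mathscr L$ is almost surely a single matrix, and $\sqrt n(V_n-I)$ converges in distribution to it. The same holds if each projected sample is centered at its median.*

The last statement includes the usual MAD, which is the scale used in the simulations of [9].

**THEOREM 3.2.** *Assume* (A1) *and* (A2), *and let $\rho$ be smooth.*

(a) *With probability tending to one there is a subspace $E_n$ such that the differences of elements of $V_n$ span exactly $\mathscr S_{E_n}$.*

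(b) *The pair $\big(\sqrt n(V_n-I),\dim E_n\big)$ converges in distribution to a pair $(\mathscr L,K)$, with the Hausdorff metric on sets. Here $\dim\mathscr L=(p-K)(p-K+1)/2$.*

(c) *$P(K=k)>0$ if and only if $2\le k\le p$.*

Thus all solutions $V$ give the same $Vv$ for $v\in E_n$, while the remaining diagonal block of $V$ ranges over a set with nonempty interior. For $p=3$ the solution set is asymptotically a point or a segment. For $p=4$ it may also be a three-dimensional body, but the probability that it is two-dimensional tends to zero.

**COROLLARY 3.3.** *Assume* (A1) *and* (A2), *and let $p\ge3$. The probability that $V_n$ is a single matrix converges. Its limit is 1 if $\rho$ is rough, and lies strictly between 0 and 1 if $\rho$ is smooth.*

Hence the conjectured almost sure non-uniqueness fails for each of these scales, for every $p\ge3$ and all large $n$.

*Remark 3.1.* For smooth $\rho$ and $p\ge3$, the quantity $\sqrt n\operatorname{diam}V_n$ has a limit which is positive with positive probability. Two algorithms which both solve the optimization problem exactly need not be asymptotically equivalent. For rough $\rho$ they agree with probability tending to one.

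*Remark 3.2.* We do not obtain a rate in Theorem 3.1, nor the numerical values of $P(K=k)$.

## 4. THE LIMIT PROBLEM

Put $f_n=\sqrt n(s_n^2-1)$. Convergence in $C^{1,1}$ means that the difference, its gradient, and the Lipschitz constant of that gradient all tend to zero uniformly.

**LEMMA 4.1.** *The process $f_n$ converges in distribution to $G$ in the supremum norm, with or without centering at the median. If $\rho$ is smooth and there is no such centering, the convergence holds in $C^{1,1}$.*

**LEMMA 4.2.** (a) *The paths of $G$ are continuous. If $\rho$ is continuous, they are $C^1$, with a gradient which is Hölder of every order less than $1/2$. If $\rho$ is smooth, they are $C^2$.*

(b) *For every finite-dimensional space $\Pi$ of even polynomials on $\mathbb S$, we can write $G=G'+\pi$, where $\pi$ is a nondegenerate Gaussian element of $\Pi$ independent of $G'$. In particular, $t(G)>0$ almost surely.*

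For rough losses, the certificates of $G$ are never degenerate.

**THEOREM 4.3.** *If $\rho$ is rough, then almost surely $G$ has no certificate with $N$ or fewer atoms.*

Uniqueness in the limit problem would not by itself give uniqueness for finite $n$. This stronger property does.

**LEMMA 4.4.** *Let $f$ be continuous, with $t(f)>0$ and no certificate having $N$ or fewer atoms. Then $\mathscr B(f)$ is a single point. If $f_n\to f$ and $w_n\to1$ uniformly, then $\mathscr B(f_n,w_n)$ is a single point for large $n$, and it converges to $\mathscr B(f)$.*

For smooth losses we need a different stable property.

**DEFINITION 4.1.** Let $f\in C^2$ have $t(f)>0$ and a unique certificate $\mu$, of rank $k$. A matrix $Q\in\mathscr B(f)$ is *strict* if, for some $c>0$,

$$t(f)-|f(u)-Q(u)|\ge c\operatorname{dist}(u,\text{atoms of }\mu)^2\qquad(u\in\mathbb S).$$

We call $f$ *regular of rank $k$* if either $k=p$, or $\mu$ has exactly $2k$ atoms and a strict $Q$ exists.

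**THEOREM 4.5.** *If $\rho$ is smooth, then $G$ is almost surely regular.*

**LEMMA 4.6.** *Let $f$ be regular of rank $k$, and let $f_n\to f$ and $w_n\to1$ in $C^{1,1}$. For large $n$, the differences of elements of $\mathscr B(f_n,w_n)$ span $\mathscr S_{E_n}$ for some $E_n$ of dimension $k$. Moreover, $\mathscr B(f_n,w_n)\to\mathscr B(f)$ in the Hausdorff metric.*

*Remark 4.1.* The proof of Theorem 4.3 bounds the set of points at which $G$ can be touched by a paraboloid. For integrated Brownian motion, the analogous contact set has dimension $1/2$ (Sinai [13]). Our one-point estimate adapts two devices from the study of one-sided exit probabilities: averaging over the base point, and a small Cameron–Martin shift. See Molchan [10, 11] and Aurzada and Dereich [4]. Theorem 4.5 is an analogue of generic strict complementarity in semidefinite programming [3].

## APPENDIX: PROOFS

*Notation.* Let $F$ be the distribution of $X$, and $\mathbb A=\{v:1/2\le\|v\|\le2\}$. Let $\Pi_L$ be the space of homogeneous polynomials of degree $2L$, restricted to $\mathbb S$. These spaces increase with $L$. For $L\ge N+1$, the space $\Pi_L$ interpolates arbitrary values and tangential gradients at any $N+1$ or fewer directions $u_i$. To see this, multiply $\prod_{l\ne i}(1-(u^Tu_l)^2)$ by quadratic forms.

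We use the following elementary fact.

**(U)** If $f_n\to f$ and $w_n\to1$ uniformly, then $t(f_n,w_n)\to t(f)$. The sets $\mathscr B(f_n,w_n)$ are uniformly bounded, and their limit points lie in $\mathscr B(f)$.

We also need two bounds for the sets $J(v,\zeta,\theta)=\{x:|v^Tx-\zeta|\le\theta\|x\|\}$, $v\in\mathbb A$:

$$\mathrm E\big[(1+\|X\|^4)1_{J(v,\zeta,\theta)}\big]\le C\theta,\qquad \mathrm E\big[(1+\|X\|^4)1_{J(v,\zeta,\theta)\cap J(v',\zeta',\theta)}\big]\le C\theta^2.\tag{4}$$

The second holds uniformly when the lines through $v$ and $v'$ make an angle bounded away from 0. Indeed, inside the ball of radius $R$ these sets have volumes $O(\theta R^p)$ and $O(\theta^2R^p)$. Summing over dyadic shells and using (A2) gives (4).

***Proof of Lemma 2.1.*** Let $\inf S/V=1$ and $\sup S/V=\gamma$. The function $c\mapsto\sup|cV/S-1|$ has the minimum $T=(\gamma-1)/(\gamma+1)<1$, attained only at $c=1+T$. Conversely, a symmetric $U$ with $\sup|U/S-1|<1$ is positive definite, and hence is a multiple of such a $V$. Since $T$ increases with $\gamma$, the minimizers of $\sup|U/S-1|$ are the matrices $(1+T)V$ with $V\in V(X)$. Substituting $U=I+\varepsilon Q$ gives (1). Finally, $\mathscr B(f,S)$ is the set of minimizers of a convex, coercive function. ∎

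***Proof of Lemma 2.2.*** For later use we begin with $f$ and $w$ merely bounded. Given $Q\in\mathscr B(f,w)$, call $(u,\sigma)\in\mathbb S\times\{\pm1\}$ a *contact* if $\sigma(f-Q)/w\to t$ along some sequence tending to $u$. The contacts form a compact set. If some symmetric $D$ had $\sigma D(u)>0$ at all contacts, then $Q+\lambda D$ would have a smaller error for small $\lambda>0$. By separation and Carathéodory's theorem, there are therefore contacts $(u_i,\sigma_i)$ with

$$\sum_{i=1}^m\lambda_i\sigma_iu_iu_i^T=0,\qquad\lambda_i>0,\quad\sum\lambda_i=1,\quad m\le N+1.\tag{5}$$

If $\mathscr B(f,w)$ has more than one point, choose $Q$ and $D\ne0$ with $Q\pm D\in\mathscr B(f,w)$. Then $|f-Q|+|D|\le tw$, so $D(u)=0$ at every contact. The matrices $uu^T$ of the contacts thus lie in a hyperplane, and *we can take $m\le N$ in* (5).

Now let $f$ and $w$ be continuous. Contacts of opposite signs have different directions, so (5) gives a certificate after normalization. Equality in (2) gives (3). A relation has at least two atoms, hence rank at least 2. This proves (a).

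If $p=2$, a nonzero $D$ vanishes in at most two directions. Their matrices $uu^T$ are linearly independent, so they carry no relation. This proves (b).

For (c), let $D$ be the difference of two solutions. By (3), for either solution $Q$ the function $f-Q-tw\operatorname{sign}c_i$ has an extremum equal to 0 at $u_i$. Hence $D(u)$ and its tangential gradient vanish at $u_i$, that is, $Du_i=0$. ∎

***Proof of Lemma 4.1.*** The marginal density $\varphi_1$ of $X$ is continuous, positive, and $O(|y|^{-8})$. We have

$$\mathrm E\rho(\tau u^TX-c)=\int_{(0,\infty)}P(|\tau u^TX-c|>y)\,d\rho(y).$$

This is $C^1$ in $(\tau,c)$ and even in $c$. In particular, $r'(\tau)=2\tau^{-2}\int y\,\varphi_1(y/\tau)\,d\rho(y)>0$, and $r(1)=\alpha$.

Put $\varepsilon=n^{-1/2}$ and write

$$\frac1n\sum_i\rho(v^Tx_i)=r(\|v\|)+\varepsilon Z_n(v),\qquad v\in\mathbb A.\tag{6}$$

The function $\rho$ is the sum of a Lipschitz function and a step function. Hence the functions $\rho(v^Tx-c)$, for $v\in\mathbb A$ and $|c|\le1$, form a Donsker class: the first part is Lipschitz in the parameter, and the second is built from halfspaces [14]. Thus $Z_n$ converges to a continuous Gaussian process $Z$, and $G=2Z/r'(1)$ on $\mathbb S$.

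The medians of the projections are uniformly $O_P(\varepsilon)$, since halfspaces form a Donsker class and $\varphi_1(0)>0$. By asymptotic equicontinuity and evenness in $c$, centering at them changes $Z_n$ by $o_P(1)$ uniformly.

By almost sure representation [14, Section 1.10] we may assume that $Z_n\to Z$ uniformly. For $v=\tau u$, the left side of (6) is nondecreasing in $\tau$ and crosses $\alpha$ at $\tau_n(u)=1/s_n(u)$. This is also true of the MAD with the usual convention for even $n$. Hence $\tau_n\to1$ uniformly, and then $(\tau_n-1)/\varepsilon\to-Z/r'(1)$ uniformly. This gives $f_n\to G$.

Now let $\rho$ be smooth. Then $r\in C^2$, the function $\rho'$ is Lipschitz, and $\rho''$ is a Lipschitz function plus a step function. Since $\mathrm E\|X\|^6<\infty$, the entries of $x\rho'(v^Tx)$ and $xx^T\rho''(v^Tx)$ also form Donsker classes. Their empirical processes are the gradient and the almost everywhere Hessian of $Z_n$. We may therefore assume that $Z_n\to Z$ in $C^{1,1}(\mathbb A)$, where $Z\in C^2$ by the next proof.

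Apply the implicit function theorem to $r(\tau)+\varepsilon Z_n(\tau u)=\alpha$. The gradient of $\tau_n$ is $\varepsilon$ times a function with bounded Lipschitz norm, so $\tau_n\to1$ in $C^{1,1}$. Since the Hessian of $Z$ is uniformly continuous, $\tilde Z_n(u):=Z_n(\tau_n(u)u)\to Z(u)$ in $C^{1,1}(\mathbb S)$. Finally, $s_n^2=\chi(\alpha-\varepsilon\tilde Z_n)$, where $\chi=(r^{-1})^{-2}$ is $C^2$ and $\chi'(\alpha)=-2/r'(1)$. The chain rule gives $f_n\to G$ in $C^{1,1}$. ∎

***Proof of Lemma 4.2.*** Apart from finitely many points, write $\rho=\rho_0+\rho_1+\rho_2$. Here $\rho_0$ is a finite combination of functions $1\{|y|>\zeta\}$ with $\zeta>0$, and $\rho_1$ is a finite combination of functions $(|y|-\zeta)_+$ with $\zeta\ge0$. The function $\rho_2$ is $C^1$, and $\rho_2''$ is a Lipschitz function plus a step function.

Let $W$ be the isonormal Gaussian process on $L^2(F)$, and put $Y_i(v)=W(\rho_i(v^Tx))$. We may take

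$$Z(v)=Y_0(v)+Y_1(v)+Y_2(v)-r(\|v\|)W(1).\tag{7}$$

The map $v\mapsto\rho_i(v^Tx)$ is $i$ times differentiable in $L^2(F)$. By (4) and $\mathrm E\|X\|^6<\infty$, its $i$th derivative is Hölder of order $1/2$. By Kolmogorov's criterion, $Y_i\in C^i(\mathbb A)$, with $i$th derivatives Hölder of every order less than $1/2$. This proves (a).

The law of $G$ is rotation invariant. Hence its components in the spaces of even spherical harmonics are independent, and each has covariance proportional to the identity. For (b) it suffices to show that no component vanishes. This gives the assertion for $\Pi_L$, and then for its subspaces.

If a component vanishes, there is an even harmonic $h\ne0$ such that $\int\rho(u^Tx)h(u)\,du$ is constant for almost all $x$. Convolve in $x$ with the standard normal density. Then $\int\tilde\rho(u^Tx)h(u)\,du$ is constant, where $\tilde\rho$ is the univariate Gaussian convolution of $\rho$. The function $\tilde\rho$ is entire, even, nonconstant, and of at most linear growth on $\mathbb R$, so it is not a polynomial. Its Taylor series gives $\int(u^Tx)^{2L}h(u)\,du\equiv0$ for infinitely many $L$. Thus $h$ is orthogonal to every $\Pi_L$, a contradiction. ∎

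The proof of Theorem 4.3 requires an auxiliary estimate. Let $\rho$ be rough. Put $j=0$ if $\rho$ has a jump, and $j=1$ otherwise. Then $\rho_j\ne0$. Write $Y=Y_j$, and for $u,v\in\mathbb S$ put

$$\theta=\|v-u\|,\qquad\Delta(u,v)=Y(v)-Y(u)-j\,\nabla Y(u)^T(v-u),$$

where the last term is absent if $j=0$. Let $\Lambda_M$ be the set of $u\in\mathbb S$ for which there is a sign $\sigma$ with $\sigma\Delta(u,v)\le M\theta^{j+1}$ for all $v\in\mathbb S$.

**LEMMA A.1.** *Let $M,\eta>0$, and let $\Gamma$ be a compact set of $m$-tuples of pairwise nonparallel unit vectors. Uniformly over $(u_1,\dots,u_m)\in\Gamma$, as $\delta\to0$,*

$$P\big(\operatorname{dist}(u_i,\Lambda_M)<\delta\text{ for all }i\big)\le C\delta^{\,md(1-j/2)-\eta}.$$

***Proof.*** Fix $0<\kappa<1/16$, and put

$$\theta_0=\delta^{1-4\kappa},\qquad\theta_1=\delta^{4\kappa},\qquad\omega=\delta^\kappa.$$

Define the events

$$\mathscr A(u,\sigma,c)=\{\sigma\Delta(u,v)\le c\,\omega\,\theta^{j+1/2}\text{ whenever }\theta_0\le\theta\le\theta_1\}.$$

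A quantity is *negligible* if it is smaller than every power of $\delta$. Let $\Omega$ be the event that the norm of $Y$ in the Hölder space $C^{j,\,1/2-\kappa/4}(\mathbb A)$ is at most $\delta^{-\kappa/4}$. This norm has Gaussian tails, so $P(\Omega^c)$ is negligible.

We have $\Delta(u,v)=W(k_{u,v})$, where $k_{u,v}(x)$ is the corresponding Taylor remainder of $v\mapsto\rho_j(v^Tx)$. Put $\ell_u(x)=\min_\zeta|u^Tx-\zeta|/\|x\|$, where $\zeta$ runs over the break points of $\rho_j$ in $\mathbb R$. The remainder vanishes unless a break point lies between $u^Tx$ and $v^Tx$. Hence

$$|k_{u,v}(x)|\le C(\theta\|x\|)^j\,1\{\ell_u(x)\le\theta\}.\tag{8}$$

*Step 1: Moving to a fixed point.* Suppose that $\Omega$ occurs, that $u'\in\Lambda_M$ with sign $\sigma$, and that $\|u'-u\|<\delta$. For $\theta_0\le\theta\le\theta_1$,

$$\Delta(u,v)-\Delta(u',v)=\Delta(u,u')+j\,(\nabla Y(u')-\nabla Y(u))^T(v-u')=O(\delta^{1/2-\kappa/2}\theta^j).$$

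On the other hand, $\omega\theta^{j+1/2}\ge\delta^{1/2-\kappa}\theta^j$. Also $M\|v-u'\|^{j+1}\le4M\delta^{2\kappa}\theta^{j+1/2}$. Hence $\mathscr A(u,\sigma,1)$ occurs if $\delta$ is small.

*Step 2: Separating the directions.* Partition $\mathbb R^p$ into sets $R_1,\dots,R_m$ according to which $\ell_{u_i}(x)$ is smallest. The processes $\Delta_i(v)=W(k_{u_i,v}1_{R_i})$ are independent.

If $x\notin R_i$ and $\ell_{u_i}(x)\le\theta$, then $\ell_{u_l}(x)\le\theta$ for some $l\ne i$. By (8) and the second bound in (4), the variance of $\Delta(u_i,v)-\Delta_i(v)$ is at most $C\theta^{2j+2}$. Therefore the process

$$\frac{\Delta(u_i,v)-\Delta_i(v)}{\omega\theta^{j+1/2}},\qquad\theta_0\le\theta=\|v-u_i\|\le\theta_1,$$

has standard deviation at most $C\delta^\kappa$. Its increments have standard deviation at most $C\delta^{-3}\|v-v'\|^{1/2}$. By Dudley's bound its expected supremum is $O(\delta^\kappa\sqrt{\log(1/\delta)})$. By Borell's inequality, the probability that its absolute value exceeds 1 anywhere is negligible. (See [2] for both inequalities.)

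Replace $\Delta(u_i,\cdot)$ by $\Delta_i$, use independence, and replace back. Up to a negligible term, we obtain

$$P\Big(\bigcap_i\mathscr A(u_i,\sigma_i,1)\Big)\le\prod_iP(\mathscr A(u_i,\sigma_i,3)).\tag{9}$$

*Step 3: Lowering the barrier.* Fix a break point $\zeta\ge0$ of $\rho_j$, and choose $c_0>0$ so that all other break points are farther than $2c_0$ from it. Put $y=u^Tx-\zeta$ and $y'=(v-u)^Tx$. Define

$$\xi_0(x)=(-\operatorname{sign}y)^{1-j}\max(|y|,\delta)^{-1/2}\,1\{|y|\le c_0,\ \|x\|\le\zeta+2\}.$$

Then $\|\xi_0\|^2\le C\log(1/\delta)$ in $L^2(F)$. Let $\delta$ be small and $\theta_0\le\theta\le\theta_1$. Almost everywhere on the support of $\xi_0$, the kernel $k_{u,v}$ is a fixed nonzero multiple of

$$1\{y+y'>0\}-1\{y>0\}\quad(j=0),\qquad|y+y'|\,1\{y(y+y')<0\}\quad(j=1).$$

Thus $\xi_0k_{u,v}$ has a constant sign. The part of the support where $-\theta/4<y<0$ and $y'>\theta/2$ has probability at least $c\theta$, since $v-u$ is almost orthogonal to $u$ and the density is bounded below on compact sets. On that part, $|\xi_0k_{u,v}|\ge c\theta^{j-1/2}$. Hence a constant multiple $\xi$ of $\xi_0$ satisfies

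$$\sigma\langle\xi,k_{u,v}\rangle\ge\theta^{j+1/2}\qquad(\theta_0\le\theta\le\theta_1).$$

If $W$ satisfies $\mathscr A(u,\sigma,3)$, then $W-4\omega\langle\xi,\cdot\rangle$ satisfies $\mathscr A(u,\sigma,-1)$. The Cameron–Martin formula and Hölder's inequality give

$$P(\mathscr A(u,\sigma,3))\le e^{8\omega^2\|\xi\|^2/\kappa}P(\mathscr A(u,\sigma,-1))^{1-\kappa}\le2P(\mathscr A(u,\sigma,-1))^{1-\kappa}.\tag{10}$$

*Step 4: Averaging over the sphere.* Let $T$ be the set of $u$ for which $\mathscr A(u,\sigma,-1)$ occurs. By rotation invariance, $P(\mathscr A(u,\sigma,-1))$ is the expected normalized area of $T$. If $u,v\in T$ and $\theta_0\le\theta\le\theta_1$, then

$$|\Delta(u,v)+\Delta(v,u)|\ge2\omega\theta^{j+1/2}.\tag{11}$$

Consider a cap of diameter $\theta_1$ with center $e$, and a $\theta_0$-separated subset of $T$ in this cap. We claim that on $\Omega$ this subset has at most $C\delta^{-jd/2}$ points.

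If $j=0$, the left side of (11) is zero, so there is at most one point.

If $j=1$, the left side is $|(\nabla Y(v)-\nabla Y(u))^T(v-u)|$. Since $(u+v)^T(v-u)=0$, we have $|e^T(v-u)|\le\theta_1\theta$. On $\Omega$ we also have $\|\nabla Y(v)-\nabla Y(u)\|\le\delta^{-\kappa/2}\theta^{1/2}$. The components along $e$ therefore contribute at most $\omega\theta^{3/2}$ to (11). So the projections of the gradients onto $e^\perp$ are separated by at least $\omega\theta_0^{1/2}=\delta^{1/2-\kappa}$. They lie in a $d$-dimensional ball of radius $\delta^{-\kappa/4}$, and the claim follows.

The sphere is covered by $C\theta_1^{-d}$ such caps. Hence

$$P(\mathscr A(u,\sigma,-1))\le C\theta_1^{-d}\theta_0^{d}\,\delta^{-jd/2}+P(\Omega^c)\le C\delta^{\,d(1-j/2-8\kappa)}.$$

Combine this with Step 1, (9), and (10), sum over the signs, and take $\kappa$ small. ∎

***Proof of Theorem 4.3.*** For a function $f$, let $\Lambda(f)$ be the set of $u\in\mathbb S$ such that, for some sign $\sigma$, vector $y$, and constant $M$,

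$$\sigma\big(f(v)-f(u)-y^T(v-u)\big)\le M\|v-u\|^2\qquad(v\in\mathbb S).$$

Adding a polynomial to $f$ does not change $\Lambda(f)$. By (3), the atoms of every certificate of $G$ lie in $\Lambda(G)$.

Moreover, (7) gives $\Lambda(G)\subset\bigcup_M\Lambda_M$. For $j=0$ this holds because $Y_1$ and $Y_2$ are Lipschitz. For $j=1$ it holds because $Y_2\in C^2$, the tangential part of $y$ must be the gradient of $G$, and $u^T(v-u)=-\theta^2/2$.

Suppose that there is a certificate with at most $N$ atoms, and take one with the least number $m$ of atoms. Then the linear dependences among its matrices $u_iu_i^T$ form a line. Otherwise we could move the coefficients along a second dependence until one of them first vanished. By (3), normalizing would give a smaller certificate.

Thus $z=(u_1,\dots,u_m)$ lies in the set $\Gamma_m$ of pairwise nonparallel $m$-tuples whose dependences are spanned by one vector with no zero coordinate. This set is semialgebraic. Its dimension is less than $md$, because $m\le N$ generic matrices $uu^T$ are independent. It is therefore a finite union of smooth manifolds of dimensions less than $md$ [6].

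Cover these manifolds by countably many small compact coordinate pieces. On each piece $\Gamma$, of dimension $\nu<md$, we can choose the normalized relation $\mu_z=\sum c_i(z)\delta_{u_i}$ smoothly in $z$. It suffices to show that almost surely no $\pm\mu_z$ with $z\in\Gamma$ is a certificate.

Cover $\Gamma$ by $O(\delta^{-\nu})$ products of open $\delta$-balls centered at points of $\Gamma$. Let $n_\delta$ be the number of these which meet $(\Lambda_M)^m$. By Lemma A.1,

$$\mathrm E\,n_\delta\le C\delta^{\,md(1-j/2)-\nu-\eta}.\tag{12}$$

If $j=0$ or $\nu=0$, this tends to zero for small $\eta$. Then $\Gamma\cap\Lambda(G)^m$ is almost surely empty, as required.

Now let $j=1$ and $\nu\ge1$. If $\pm\mu_z$ is a certificate, then by (2) the point $z$ is critical for $z\mapsto\mu_z(G)$ on the manifold. The derivative of $\mu_z(\pi)$ along a tangent vector $\dot z$ is

$$\sum_i\big(\dot c_i\,\pi(u_i)+c_i\,\nabla\pi(u_i)^T\dot u_i\big).$$

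By interpolation, this vanishes for all $\pi\in\Pi_{N+1}$ only if $\dot z=0$. If the pieces are small enough, there is therefore a $\nu$-dimensional space $\Pi$ on which $H_z:\pi\mapsto\nabla_z\,\mu_z(\pi)$ is invertible for every $z\in\Gamma$.

Write $G=G'+\pi$ as in Lemma 4.2(b). The critical point equation becomes

$$\pi=\Phi(z):=-H_z^{-1}\nabla_z\,\mu_z(G').$$

Hence a certificate in $\Gamma$ forces $\pi\in\Phi(\Gamma\cap\Lambda(G')^m)$, a set which depends only on $G'$.

The map $\Phi$ is Hölder of order $1/2-\eta$. So the Lebesgue measure of $\Phi(\Gamma\cap(\Lambda_M)^m)$ is at most a finite random constant times $n_\delta\delta^{\nu(1/2-\eta)}$. By (12), the latter quantity has expectation

$$O\big(\delta^{(md-\nu)/2-(\nu+1)\eta}\big),$$

which tends to zero for small $\eta$. Taking the union over integers $M$, we see that $\Phi(\Gamma\cap\Lambda(G')^m)$ is almost surely a null set. Since $\pi$ has a density and is independent of $G'$, it falls in this set with probability zero. ∎

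***Proof of Lemma 4.4.*** Suppose that $\mathscr B(f_n,w_n)$ has more than one point for infinitely many $n$. The proof of Lemma 2.2 gives solutions $Q_n$ and contacts satisfying (5) with $m\le N$. Pass to a subsequence along which the matrices, points, signs, and weights converge.

By (U), $Q_n\to Q\in\mathscr B(f)$, and $(f_n-Q_n)/w_n\to f-Q$ uniformly. The limit points therefore satisfy $\sigma_i(f-Q)(u_i)=t(f)>0$, and terms of opposite signs cannot cancel. This gives a certificate for $f$ with at most $N$ atoms, a contradiction. The same argument applies to the constant sequence $(f,1)$. Convergence follows from (U). ∎

In the next two proofs, functions on $\mathbb S$ are extended to $\mathbb R^p$ so as to be homogeneous of degree 2. By Euler's identity, the gradient at a nonzero point then determines the value there. We describe a relation by the matrices $A=(a_i)$ and $B=(b_i)$ whose columns are the vectors $|c_i|^{1/2}u_i$ of its positive and negative atoms. Thus $AA^T=BB^T$ and $\mu(f)=\sum f(a_i)-\sum f(b_i)$.

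***Proof of Theorem 4.5.*** Write $G=G'+\pi$ with $\pi\in\Pi_L$ and $L\ge N+1$, and condition on $G'$.

By (2), every certificate is a subgradient of the convex function $\pi\mapsto t(G'+\pi)$. This function is differentiable almost everywhere. Hence almost surely all certificates agree on $\Pi_L$ for every $L$, and so the certificate is unique. It has at most $N+1$ atoms.

Fix $k<p$ and $m_+,m_-\ge k$ with $m=m_++m_-\le N+1$. Let $\mathscr Z$ be the set of $z=(A,B,t,[Q])$ with the following properties:

- $A$ and $B$ have $m_+$ and $m_-$ columns, all $m$ of them nonzero and pairwise nonparallel;
- $AA^T=BB^T$ has trace $1/2$ and a range $E$ of dimension $k$;
- $t>0$, and $[Q]$ is a symmetric matrix modulo $\mathscr S_E$.

For fixed $E$, the equations on $(A,B)$ are $k(k+1)/2+1$ independent constraints. Thus $\mathscr Z$ is a smooth manifold. Counting $E$, $(A,B)$, $t$, and $[Q]$ in turn, its dimension is

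$$k(p-k)+\Big[km-\tfrac{k(k+1)}2-1\Big]+1+\Big[\tfrac{k(k+1)}2+k(p-k)\Big]=pm-(p-k)(m-2k).$$

Suppose that the certificate of $G$ is of this type. By (3) and the extremality of its atoms, the corresponding $z$ satisfies

$$\nabla(G'+\pi)(a_i)=2(Q+tI)a_i,\qquad\nabla(G'+\pi)(b_i)=2(Q-tI)b_i.\tag{13}$$

By interpolation these are $pm$ independent affine equations in $\pi$. Their coefficients are $C^1$ in $z$, since $G'\in C^2$. The solutions $(z,\pi)$ therefore form a $C^1$ bundle $\mathscr Y$ over $\mathscr Z$ with affine fibers, and

$$\dim\mathscr Y=\dim\Pi_L-(p-k)(m-2k).$$

If $m>2k$, the projection of $\mathscr Y$ to $\Pi_L$ is a null set. So almost surely a certificate of rank $k<p$ has exactly $2k$ atoms.

Let $m=2k$. In the fiber over $z$, let $\mathscr C_z$ be the set of $\pi$ such that $|G'+\pi-Q|\le t$ on $\mathbb S$ for some $Q\in[Q]$. This set is convex, so its boundary is null in the fiber. By Fubini's theorem, the union of these boundaries is null in $\mathscr Y$. Its projection to $\Pi_L$ is also null, since the projection is a $C^1$ map between manifolds of equal dimension. Almost surely, then, $\pi$ is interior to $\mathscr C_z$ for the $z$ given by the certificate.

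This holds for every $L$. Hence, almost surely on $\{k<p\}$, the following is true with $t=t(G)$:

$(*)$ If an even polynomial $h$ vanishes with its gradient at the atoms, then $t(G+\beta h)\le t$ for some $\beta>0$.

It remains to find a strict solution. Take $Q_0\in\mathscr B(G)$, and an even polynomial $h_0$ which is uniformly within 1 of $4(G-Q_0)/t$ on $\mathbb S$. Put $\psi(u)=\prod_i(1-(u^Tu_i)^2)$ and $h=h_0\psi$. By $(*)$ there is a $Q_1$ with $|G+\beta h-Q_1|\le t$. For $Q_\lambda=(1-\lambda)Q_0+\lambda Q_1$, convexity gives

$$|G+\lambda\beta h-Q_\lambda|\le t.$$

Choose $0<\lambda\le1$ so small that $|Q_\lambda-Q_0|\le t/4$ on $\mathbb S$. Where $G-Q_0\ge t/2$ we have $h_0\ge1$, and hence $0\le G-Q_\lambda\le t-\lambda\beta\psi$. The symmetric bound holds where $G-Q_0\le-t/2$. Elsewhere $|G-Q_\lambda|\le3t/4$. Since $\psi$ is at least a constant times the squared distance to the atoms, $Q_\lambda$ is strict. ∎

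***Proof of Lemma 4.6.*** Let $\mu$ be the certificate of $f$, and $t=t(f)$.

First let $k=p$. Choose certificates $\mu_n$ for $(f_n,w_n)$ with at most $N+1$ atoms. Every weak limit point is a certificate for $f$, so $\mu_n\to\mu$. Hence $\mu_n$ has rank $p$ for large $n$. Lemma 2.2(c) and (U) give the result.

Now let $k<p$. The matrices $A$ and $B$ of $\mu$ are $p\times k$ of rank $k$, so $B=AO$ with $O$ orthogonal. Consider

$$\frac{\sum f_n(a_i')-\sum f_n(b_i')}{\sum w_n(a_i')+\sum w_n(b_i')},\qquad B'=A'O',$$

over $p\times k$ matrices $A'$ with $\operatorname{tr}A'A'^T=1/2$ and orthogonal $O'$. Let $t_n$ be its maximum, attained at $A_n$ and $B_n=A_nO_n$. Then $t_n\to t$, and every limit of maximizers gives a certificate for $f$. After permuting columns and changing their signs, we therefore have $A_n\to A$ and $B_n\to B$.

By homogeneity, the function

$$\sum(f_n-t_nw_n)(a_i')-\sum(f_n+t_nw_n)(b_i')$$

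is nonpositive for all $(A',O')$, and it vanishes at $(A_n,O_n)$. Let $F_n^+$ have the columns $\frac12\nabla(f_n-t_nw_n)(a_{n,i})$, and let $F_n^-$ have the columns $\frac12\nabla(f_n+t_nw_n)(b_{n,i})$. Differentiation in $A'$ gives $F_n^+=F_n^-O_n^T$. Differentiation in $O'$ shows that $B_n^TF_n^-$ is symmetric. Hence $A_n^TF_n^+$ is symmetric as well.

Let $Q$ be any strict solution for $f$. By (3) and extremality, $R_n=F_n^+-QA_n\to0$. Also $A_n^TR_n$ is symmetric. With $P_n=(A_n^TA_n)^{-1}A_n^T$, define

$$Q_n=Q+R_nP_n+P_n^TR_n^T-P_n^TA_n^TR_nP_n.$$

Then $Q_n$ is symmetric, $Q_n\to Q$, $Q_nA_n=F_n^+$, and $Q_nB_n=F_n^-$.

It follows that $e_n^+=t_nw_n-(f_n-Q_n)$ vanishes with its gradient at the directions of the $a_{n,i}$. On $\mathbb S$ it converges in $C^{1,1}$ to $e^+=t-(f-Q)$. By strictness, $e^+$ has a positive definite Hessian at each positive atom of $\mu$, and is positive elsewhere. For large $n$, therefore, $e_n^+$ is uniformly strongly convex in fixed coordinate neighborhoods of these atoms, and is bounded away from 0 outside them. The same argument applies to $e_n^-=t_nw_n+(f_n-Q_n)$ and the $b_{n,i}$. With $E_n$ the range of $A_n$, we obtain

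$$t_nw_n(u)-|f_n(u)-Q_n(u)|\ge c\operatorname{dist}(u,E_n)^2\qquad(u\in\mathbb S).\tag{14}$$

By (2) and (14), $t_n=t(f_n,w_n)$, the matrix $Q_n$ is a solution, and $(A_n,B_n)$ gives a certificate spanning $E_n$.

Every $D\in\mathscr S_{E_n}$ satisfies $|D(u)|\le\|D\|\operatorname{dist}(u,E_n)^2$. By (14), $Q_n+D$ is a solution for all small such $D$. Lemma 2.2(c) shows that no other differences occur.

Finally, every strict $Q$ is a limit of solutions $Q_n$. Strict solutions are dense in $\mathscr B(f)$, since a proper convex combination of a strict solution with any solution is strict. Together with (U), this gives Hausdorff convergence. ∎

***Proof of Theorem 3.1.*** By Lemma 4.1 and almost sure representation, we may assume that $f_n\to G$ uniformly. Then $w_n=s_n^2=1+n^{-1/2}f_n\to1$ uniformly. With $t_n=t(f_n,w_n)$, equation (1) reads

$$\sqrt n(V_n-I)=\frac{\mathscr B(f_n,w_n)-t_nI}{1+n^{-1/2}t_n}.\tag{15}$$

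The result follows from Theorem 4.3, Lemma 4.4, and (U). ∎

***Proof of Theorem 3.2.*** We may now assume that $f_n\to G$ and $w_n\to1$ in $C^{1,1}$. Let $K$ be the rank of the certificate of $G$, so that $2\le K\le p$. Parts (a) and (b) follow from (15), Theorem 4.5, and Lemma 4.6, the last applied also to the constant sequence $(G,1)$.

For (c), fix $2\le k\le p$. Choose an orthogonal $k\times k$ matrix $O$ with no zero entry, and regard its columns $o_1,\dots,o_k$ as vectors in the span of the coordinate vectors $e_1,\dots,e_k$. Let $f$ be a smooth even function with nondegenerate maxima equal to 1 at the $\pm e_i$, nondegenerate minima equal to $-1$ at the $\pm o_i$, and $|f|<1$ elsewhere.

The relation $(2k)^{-1}\sum_i(\delta_{e_i}-\delta_{o_i})$ shows that $t(f)=1$ and $0\in\mathscr B(f)$. By (3), any certificate has weights $\lambda_i\ge0$ at the $e_i$ and $-\lambda_l'\le0$ at the $o_l$, and no other atoms. Being a relation, it satisfies $\lambda_iO_{il}=O_{il}\lambda_l'$ for all $i,l$. So all these numbers are equal, and the certificate is unique. The solution $0$ is strict, and hence $f$ is regular of rank $k$.

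By Lemma 4.6, $\dim\mathscr B(\tilde f)=(p-k)(p-k+1)/2$ for all $\tilde f$ in some $C^2$ neighborhood of $f$. The support of $G$ in $C^2$ is a closed linear subspace. By Lemma 4.2(b) it contains all even polynomials, and hence all even $C^2$ functions. Thus this neighborhood has positive probability, and $P(K=k)>0$. ∎

***Proof of Corollary 3.3.*** For rough $\rho$ this is Theorem 3.1. For smooth $\rho$ the limit is $P(K=p)$. It is positive, and it is less than 1 because $P(K=2)>0$ and $p\ge3$. ∎

## REFERENCES

[1] ADER, O. B. (1938). An affine invariant of convex regions. *Duke Math. J.* **4** 291–299.

[2] ADLER, R. J., AND TAYLOR, J. E. (2007). *Random Fields and Geometry.* Springer, New York.

[3] ALIZADEH, F., HAEBERLY, J.-P. A., AND OVERTON, M. L. (1997). Complementarity and nondegeneracy in semidefinite programming. *Math. Programming* **77** 111–128.

[4] AURZADA, F., AND DEREICH, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 236–251.

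[5] BEHREND, F. (1937). Über einige Affininvarianten konvexer Bereiche. *Math. Ann.* **113** 713–747.

[6] BOCHNAK, J., COSTE, M., AND ROY, M.-F. (1998). *Real Algebraic Geometry.* Springer, Berlin.

[7] GARKAVI, A. L. (1965). Almost Chebyshev systems of continuous functions. *Izv. Vyssh. Uchebn. Zaved. Mat.*, No. 2, 36–44.

[8] GRUNDBACHER, F., AND KOBOS, T. (2024). On certain extremal Banach–Mazur distances and Ader's characterization of distance ellipsoids. arXiv:2407.08829.

[9] MARONNA, R. A., STAHEL, W. A., AND YOHAI, V. J. (1992). Bias-robust estimators of multivariate scatter based on projections. *J. Multivariate Anal.* **42** 141–161.

[10] MOLCHAN, G. M. (1999). Maximum of a fractional Brownian motion: Probabilities of small values. *Comm. Math. Phys.* **205** 97–111.

[11] MOLCHAN, G. M. (2017). The inviscid Burgers equation with fractional Brownian initial data: The dimension of regular Lagrangian points. *J. Statist. Phys.* **167** 1546–1554.

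[12] PRAETORIUS, D. (2002). Remarks and examples concerning distance ellipsoids. *Colloq. Math.* **93** 41–53.

[13] SINAI, YA. G. (1992). Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.* **148** 601–621.

[14] VAN DER VAART, A. W., AND WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[15] ZUO, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* **31** 1460–1490.

[16] ZUO, Y., AND CUI, H. (2005). Depth weighted scatter estimators. *Ann. Statist.* **33** 381–413.
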